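# JOINT DENSITY ESTIMATION FOR CENSORED LIFETIMES UP TO THE END OF FOLLOW-UP

Claude

*Autonomous unpublished manuscript*

Sharp minimax theory for the joint density of right censored lifetimes is available for two lifetimes, on a rectangle where the censoring survival function $S$ is bounded away from zero. This paper lets $S$ vanish on the upper boundary of the rectangle. It also allows any number of lifetimes and censoring laws with atoms or singular parts. We consider local anisotropic Sobolev classes around a positive pivot, with effective smoothness at least $1/2$, which is automatic for two lifetimes. One equation gives the order of the minimax mean integrated squared error (MISE) for every censoring law with $S>0$ in the interior. The same equation gives the sharp constant when a trimmed coefficient of difficulty varies slowly, even if it diverges. If the lifetimes can outlast the follow-up and the censoring satisfies two logarithmic boundary conditions, an estimator that knows neither $S$ nor the smoothness attains this constant. Independent and common uniform censoring of a pair are covered. They reduce the effective sample size by factors of order $\ln^2 n$ and $\ln n$, respectively.

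*Keywords:* adaptation, end of follow-up, Pinsker constant, survival analysis.

## 1. Introduction

Suppose that a density of $k$ variables has $m_j$ derivatives in its $j$th argument. With direct data the optimal MISE is of order $n^{-2\beta/(2\beta+1)}$, where $1/\beta:=\sum_j1/m_j$. The theory of the corresponding constants began with Pinsker (1980) and Efromovich and Pinsker (1982).

Under right censoring, the lifetimes $X=(X_1,\dots,X_k)$ are accompanied by an independent vector $C$, and we observe $n$ independent copies of
$$V_j:=\min(X_j,C_j),\qquad \Delta_j:=I(X_j\le C_j),\qquad j=1,\dots,k.$$
Let $f$ be the density of $X$ and $S(x):=\mathbb P(C\ge x)$. Vector inequalities are coordinatewise.

Estimators of $f$ were studied by Wells and Yeo (1996) and Kooperberg (1998), among others. The strongest optimality theorem known to us is due to Efromovich (2022). It treats $k=2$, continuous censoring variables, and a closed rectangle $R$ on which $S$ is positive. The local minimax MISE is then a Pinsker constant times $(n^{-1}\int_Rf/S)^{2\beta/(2\beta+1)}$, and that paper proposes an adaptive estimator for attaining it.

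Positivity keeps the rectangle away from the end of follow-up, and removing it changes the answer. If subjects enter a study uniformly over time, then $S$ vanishes linearly and $\int_Rf/S=\infty$. The closest results on such degeneracy concern univariate regression with a vanishing design density. Gaïffas (2005) found pointwise rates. Antoniadis, Pensky and Sapatinas (2014) found global rates for a known design with polynomial or exponential zeros, up to a logarithm in the polynomial case.

We show that $\int_Rf/S$ should be replaced by the integral over a rectangle shortened by one bandwidth in each direction. Monotonicity is the only regularity of $S$ needed for the rate. Our estimator uses a Pinsker filter in the interior and polynomial extrapolation near the boundary. Separate treatment of the degenerate zone, with a Lepski-type rule, also appears in Antoniadis et al. (2014). The sources of the other tools are given where they are used.

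Section 2 presents the lower bound, Section 3 the oracle-estimator, and Section 4 the data-driven estimator. Examples are in Section 5 and proofs in Section 6.

We now fix notation. After rescaling, $R=[0,1]^k$. Write $\|\cdot\|_B$ for the $L_2(B)$ norm, $\|\cdot\|:=\|\cdot\|_R$, and $\mathbf 1:=(1,\dots,1)$. Fix positive integers $m_j$ and positive numbers $Q_j$. Fix also a pivotal density $f_0$ on $[0,\infty)^k$ that is continuous and positive on $R$. For $0\le\rho<1$ set
$$h_j(\rho):=\rho^{1/(2m_j)},\qquad H(\rho):=\prod_jh_j(\rho)=\rho^{1/(2\beta)},\qquad R(\rho):=\prod_j[0,1-h_j(\rho)].$$
The *trimmed coefficient of difficulty* and, for $\rho>0$, the *corner ratio* are
$$d(\rho):=\int_{R(\rho)}\frac{f_0}{S},\qquad \kappa(\rho):=\frac{H(\rho)}{S(\mathbf 1-h(\rho))\,d(\rho)}.\tag{1.1}$$
We call $d$ *slowly varying* if $d(\rho/2)/d(\rho)\to1$ as $\rho\to0$. This holds whenever $d(0)<\infty$.

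With $b(u):=(\sum_ju_j^{2m_j})^{1/2}$ and $J:=\int_{[0,\infty)^k}b(1-b)_+\,du$, the Pinsker constant is
$$P:=(2\beta+1)\Big[J\pi^{-k}\prod_jQ_j^{1/(2m_j)}\Big]^{2\beta/(2\beta+1)}.$$
Our benchmark is the root $\rho_n$ of
$$\rho=P\,[d(\rho)/n]^{2\beta/(2\beta+1)}.\tag{1.2}$$

Constants in $\lesssim$ and $\asymp$ do not depend on $n$, on $f$ in the class considered, or on the polynomial degree $M$ introduced below. Inequalities are asserted for large $n$.

**Assumption 1.** *The vector $C$ is independent of $X$, and $S(x)>0$ for all $x\in[0,1)^k$. Its distribution is otherwise arbitrary.*

Under this assumption $d$ is finite, continuous and decreasing on $(0,1)$, with $d(1-)=0$. Hence $\rho_n$ exists, is unique, and tends to zero. If $S(x)=0$ for some $x\in[0,1)^k$, then Lemma 2 below shows that $f$ is not identifiable on $R$.

## 2. Oracle's lower bound

Set $\mathcal E(g):=\sum_jQ_j^{-1}\|\partial_j^{m_j}g\|^2$, with weak derivatives taken inside $R$. For $0<\varepsilon\le1/2$ define
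$$\mathcal F(\varepsilon):=\Big\{f_0+gI_R:\ \mathcal E(g)\le1,\ |g|\le\varepsilon f_0,\ \int_Rg=0\Big\},$$
$$\mathcal R_n(\varepsilon):=\inf_{\tilde f}\sup_{f\in\mathcal F(\varepsilon)}\mathbb E_f\|\tilde f-f\|^2 .$$
No boundary conditions are imposed on $g$. The infimum is over oracle-estimators, which know $S$ and the class and may use all observations.

**Theorem 1 (Lower bound).** *Let Assumption 1 hold and fix $\varepsilon$.*

*(a) If $\beta\ge1/2$, then $\mathcal R_n(\varepsilon)\gtrsim\rho_n$.*

*(b) Suppose that $\beta\ge1/2$ and $d$ is slowly varying, or that $d(0)<\infty$. Then*
$$\mathcal R_n(\varepsilon)\ge(1+o(1))\rho_n .$$
*If $d(0)<\infty$, this remains true with $\varepsilon=\varepsilon_n\asymp1/\ln n$.*

The restriction $\beta\ge1/2$ always holds for $k\le2$. Its role is to keep the least favorable perturbations bounded.

## 3. Minimax oracle-estimator

For a weight function $w$ and a sample of size $n'$, define the random measure
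$$\hat\nu:=\frac1{n'}\sum\Delta_1\cdots\Delta_k\,w(V)\,\delta_V\quad\text{on }[0,1)^k,$$
where the sum is over the sample. Its mean has density $fSw$. For an operator with kernel $U$, put $U\hat\nu(x):=\int U(x,y)\,d\hat\nu(y)$. Then
$$\mathbb E\|U\hat\nu-U(fSw)\|_B^2\le\frac1{n'}\int_B\int U(x,y)^2(fSw^2)(y)\,dy\,dx.\tag{3.1}$$
The oracle takes $w=1/S$ and uses two operators.

A *level* is a vector $l$ of positive integers. Its *cells* are the dyadic boxes with sides $2^{-l_j}$. Write $|l|:=\sum l_j$ and $l\pm1:=l\pm\mathbf 1$, and let $l\wedge l'$ be the coordinatewise minimum. Set
$$z_l:=(1-2^{-l_j})_{j\le k},\qquad S_l:=S(z_l),$$
$$R_l:=\prod_j[0,1-2^{-l_j}),\qquad W_l:=\prod_j[1-2^{1-l_j},1-2^{-l_j}).$$
The boxes $W_p$ partition $[0,1)^k$, and $R_l=\bigcup_{p\le l}W_p$.

*Boundary operator.* Fix a degree $M$. In one variable, $P_lu$ is the least squares polynomial approximation of degree $M$ to $u$ on each level-$l$ cell except the last. On the last cell it continues the polynomial of the preceding cell. In $k$ variables, $P_l$ is the tensor product of these operators. It uses no observation outside $R_l$. Put $A:=[(M+1)^26^M]^k$.

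*Interior operator.* Let $\lambda_{j,0}\le\lambda_{j,1}\le\cdots$ be the eigenvalues of the form $\int_0^1(u^{(m_j)})^2$ on the Sobolev space $H^{m_j}[0,1]$, relative to the $L_2$ norm. Tensor products of the orthonormal eigenfunctions form the *free basis*; compare Nussbaum (1985). For $\gamma\in(0,\infty)^k$ and a multi-index $i$, set
$$b_i:=\Big(\sum_j\gamma_j\lambda_{j,i_j}\Big)^{1/2}.$$
Let $T_0$ multiply the $i$th coefficient by $(1-b_i)_+$. Let $\mathcal P$ be the space of polynomials of degree at most $m_j$ in each $x_j$, and let $\Xi$ be the orthogonal projector onto $(\mathrm{Id}-T_0)\mathcal P$. Define $T$ by
$$\mathrm{Id}-T=(\mathrm{Id}-\Xi)(\mathrm{Id}-T_0).\tag{3.2}$$
This operator has a bounded kernel and reproduces $\mathcal P$. The operator $T_{t,m,\gamma}$ applies a rescaled copy of $T$ on each level-$t$ cell.

The sharp oracle-estimator is $T_{t,m,\gamma}\hat\nu$ on $R_{t-1}$ and $P_l\hat\nu$ elsewhere. Its parameters are specified in the proof.

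**Theorem 2 (Upper bound).** *Let Assumption 1 hold and $\mathcal E(f_0)<\infty$. There is an oracle-estimator, based only on the fully uncensored vectors, whose maximal MISE over $\mathcal F(\varepsilon)$ is $O(\rho_n)$. If $d$ is slowly varying, there is one whose maximal MISE is at most $(1+\varepsilon+o(1))\rho_n$.*

Thus, if $\beta\ge1/2$ and $\mathcal E(f_0)<\infty$, then $\mathcal R_n(\varepsilon)\asymp\rho_n$ for every censoring law satisfying Assumption 1. In particular, the direct-data rate is attainable if and only if $\int_R1/S<\infty$. If in addition $d$ is slowly varying, then
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}|\mathcal R_n(\varepsilon)/\rho_n-1|=0 .$$

## 4. Data-driven estimation

Set $q:=\lceil\log_2n\rceil$, $s:=\lceil\ln q\rceil+3$, $n_1:=\lfloor n/s\rfloor$ and $n_0:=n-2n_1$. Split the sample into three parts of sizes $n_1$, $n_0$ and $n_1$.

*Step 1: weights from the first part.* We use a directional reduction to univariate censoring. Its multiplicative form is given in Bladt (2026), who also discusses earlier polar constructions.

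For $z$ in the grid $2^{-q}\mathbb Z^k\cap[0,1)^k$, put $X^z:=\min_j(X_j-z_j)$ and $C^z:=\min_j(C_j-z_j)$. Their minimum is $\min_j(V_j-z_j)$, and $X^z\le C^z$ exactly when $\Delta_j=1$ for some minimizing $j$. So we observe $X^z$ censored by $C^z$.

Let $\hat\Lambda(z)$ be the Nelson–Aalen estimate of the cumulative hazard of $X^z$ on $[-1,0)$. Let $Y(z)$ be the number of observations with $V\ge z$. Define
$$\hat w(z):=n_1e^{-\hat\Lambda(z)}/\max(Y(z),1),\qquad \hat w(x):=\hat w([x]),$$
where $[x]$ rounds $x$ down to the grid. Set $G(z):=\mathbb P(V\ge z)$.

**Lemma 1.** *Let Assumption 1 hold and $\mathbb P_{f_0}(X>\mathbf 1)>0$. Uniformly over $\mathcal F(\varepsilon)$, with probability $1-O(n^{-2})$, every grid point with $\max(Y(z),n_1G(z))\ge q^3$ satisfies*
$$\frac12\le\frac{Y(z)}{n_1G(z)}\le2,\qquad |S(z)\hat w(z)-1|\lesssim\sqrt{q/Y(z)} .$$

Let $\hat\nu$ and $\hat\nu'$ be the measures with weight $\hat w$ built from the second and third parts. Put $Y_l:=Y(z_l)$. Call $l$ *admissible* if $\min_j2^{l_j}\ge q^2$ and $Y_l\ge q2^{|l|}$. The admissible levels are closed under $\wedge$. If there are none, set $\hat f:=0$.

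*Step 2: a pilot.* On each $W_p$ we apply a selection rule of the type of Goldenshluger and Lepski (2011). For admissible $l$, define
$$\sigma_p^2(l):=10^3MA^2\frac{n_1}{n_0Y_{p\wedge l}}\,2^{-|p|}\big(2^{|l|}+q2^{|p\wedge l|}\big),$$
$$\hat b_p(l):=\max_{l'\text{ admissible}}\big(\|P_{l\wedge l'}\hat\nu-P_{l'}\hat\nu\|_{W_p}-2\sigma_p(l')\big)_+ .$$
Let $\hat l_p$ minimize $\hat b_p+2\sigma_p$. The pilot $\tilde f$ equals $P_{\hat l_p}\hat\nu$, truncated to $[0,M]$, on each $W_p$ with $\max_jp_j\le q$. It is zero elsewhere.

*Step 3: penalized hold-out.* One candidate is $\tilde f$, with penalty zero. The others are indexed by an admissible $t$, by $m'\in\{1,\dots,M\}^k$, and by $\gamma\in\{1/n,2/n,\dots,1\}^k$. Such a candidate equals $T_{t,m',\gamma}\hat\nu$, truncated to $[0,M]$, on $R_{t-1}$, and equals $\tilde f$ elsewhere. Its penalty is $s^2q/Y_t$. The estimator $\hat f$ is a candidate $u$ that minimizes
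$$\|u\|^2-2\int(u-\tilde f)\,d\hat\nu'+\operatorname{pen}(u).\tag{4.1}$$

We use two conditions, each for some $\eta>0$ as $\rho\to0$:
$$d(\rho/2)/d(\rho)=1+O(|\ln\rho|^{-\eta}),\tag{4.2}$$
$$\kappa(\rho)=O(|\ln\rho|^{-1-\eta}).\tag{4.3}$$
Both hold if $S(\mathbf 1)>0$.

**Theorem 3 (Data-driven estimator).** *Let Assumption 1 hold, $\mathcal E(f_0)<\infty$, and $\mathbb P_{f_0}(X>\mathbf 1)>0$.*

*(a) Take $M=\lceil\ln s\rceil$. Suppose that $\beta\ge1/2$ and (4.2)–(4.3) hold, or that $S(\mathbf 1)>0$. Then*
$$\sup_{f\in\mathcal F(\varepsilon)}\mathbb E_f\|\hat f-f\|^2\le(1+\varepsilon+o(1))\rho_n .$$

*(b) Take a fixed integer $M\ge\max(m_1,\dots,m_k,2\max_Rf_0)$. Suppose that $\beta\ge1/2$, that (4.3) holds, and that $\rho_n=O(n^{-c})$ for some $c>0$. Then the maximal MISE of $\hat f$ over $\mathcal F(\varepsilon)$ is $O(\rho_n)$.*

The estimator in (a) depends only on the data. The next result shows that the exponent $1+\eta$ in (4.3) cannot be replaced by any number below one.

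**Proposition 1.** *Let Assumption 1 hold and $\beta\ge1/2$. Suppose that $d$ is slowly varying and $\kappa(\rho)|\ln\rho|\to\infty$. If an estimator has MISE $O(n^{-\delta}\rho_n)$ at $f_0$ for some $\delta>0$, then the ratio of its maximal MISE over $\mathcal F(\varepsilon)$ to $\rho_n$ tends to infinity. Consequently, if $\partial_j^{m_j+1}f_0\in L_2(R)$ for all $j$, no estimator is rate optimal for both $m$ and $m+\mathbf 1$.*

**Remark 1.** For $k=2$ and $S(\mathbf 1)>0$, equation (1.2) gives asymptotically the risk of Efromovich (2022). The shrinking class of that paper is eventually contained in every $\mathcal F(\varepsilon)$, and its extra derivative of the pivot is not needed here. Its adaptive estimator keeps $O(n^{1/4}\ln\ln n)$ frequencies per coordinate. This is too few when $m_1=1<m_2$, where the first coordinate needs order $n^{\beta/(2\beta+1)}$ frequencies and $\beta>1/2$. Theorem 3(a) covers that case too.

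## 5. Examples

Here $k=2$, and $f_0$ satisfies the assumptions of Theorem 3.

**Independent uniform censoring.** Let $S=(1-x_1)(1-x_2)$. Then $d(\rho)\sim f_0(1,1)\ln^2\rho/(4m_1m_2)$. Also $d(\rho/2)-d(\rho)=O(|\ln\rho|)$ and $\kappa=1/d$, so (4.2) and (4.3) hold. The sharp risk, attained adaptively, is
$$\rho_n\sim P\Big[\frac{\beta^2f_0(1,1)}{(2\beta+1)^2m_1m_2}\,\frac{\ln^2n}{n}\Big]^{2\beta/(2\beta+1)}.$$
It depends on the pivot only through its value at the corner.

**A common uniform censoring time.** Let $C_1=C_2$, so that $S=1-\max(x_1,x_2)$. Now $d(\rho)\asymp|\ln\rho|$, the increments $d(\rho/2)-d(\rho)$ are bounded, and $\kappa$ decays polynomially. Theorem 3(a) applies again, with
$$\rho_n\sim P\Big[\frac{\beta\ln n}{(2\beta+1)n}\int_0^1\Big(\frac{f_0(1,y)}{m_1}+\frac{f_0(y,1)}{m_2}\Big)dy\Big]^{2\beta/(2\beta+1)}.$$

**Power decay.** Let $S\asymp(1-x_1)^{\alpha_1}(1-x_2)^{\alpha_2}$, and let $r$ of the exponents equal one. Then
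$$\rho_n\asymp(n^{-1}\ln^rn)^{1/(1+\sum_j\max(1,\alpha_j)/(2m_j))}.$$
Theorem 3(a) applies if $\max_j\alpha_j\le1$, and Theorem 3(b) applies if $\min_j\alpha_j<1$. No sharp constant is claimed when an exponent exceeds one.

**Failure of adaptation.** Let $m_1=m_2$ and $S=v^2\exp(-\sqrt{\ln(1/v)})$, where $v=1-(x_1+x_2)/2$. This is a survival function because it is increasing and convex in $v$. Condition (4.2) holds, but $\kappa(\rho)\asymp|\ln\rho|^{-1/2}$, so Proposition 1 applies.

## 6. Proofs

Write $h_j$, $H_n$ and $d_n$ for the values at $\rho_n$. Set $\mu:=\rho_n/(2\beta+1)$ and $N:=\pi^{-k}\prod_j(Q_j/\mu)^{1/(2m_j)}$. Equation (1.2) gives
$$\mu=JNd_n/n,\qquad \rho_n\asymp d_n/(nH_n).\tag{6.1}$$
Note that $\rho_n\le H_n$ when $\beta\ge1/2$. The volume of $\{b\le y\}$ is proportional to $y^{1/\beta}$, and hence
$$\int(1-b)_+=(2\beta+1)J,\qquad\int(1-b)_+^2=2\beta J.\tag{6.2}$$

Integrating over $\prod_j[1-h_j(\rho),1-h_j(\rho/2)]$ and using monotonicity of $S$ gives $\kappa(\rho)\lesssim d(\rho/2)/d(\rho)-1$. Slow variation therefore implies $\kappa\to0$. It also implies $d(\rho)=\rho^{-o(1)}$ and $\rho_n=n^{-2\beta/(2\beta+1)+o(1)}$.

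For a fixed $L\ge4$, define a level $t$ and a vector $\gamma^*$ by
$$Lh_j\le2^{-t_j}<2Lh_j,\qquad\gamma_j^*:=\mu4^{t_jm_j}/Q_j\asymp L^{-2m_j}.\tag{6.3}$$

Besides the free basis we need a *clamped* system. It is built in the same way from the forms restricted to $\{u\in H_0^{m_j}[0,1]:\int u=0\}$. Its eigenvalues are positive. Its elements are bounded, integrate to zero in each variable, and keep their Sobolev smoothness when extended by zero.

For an expansion $g=\sum\theta_i\phi_i$ in either system on a level-$t$ cell, Parseval's identity shows that the cell contributes
$$\mu^{-1}\sum_ib_i^2\theta_i^2\tag{6.4}$$
to $\mathcal E(g)$. Here $b_i$ is computed from $\gamma^*$ and the eigenvalues of that system.

The functions whose odd derivatives of order below $m_j$ vanish at both endpoints form a space between the clamped and free spaces, with finite codimensions. Its eigenfunctions are the cosines. The min-max principle thus gives $\lambda_{j,i}\sim(\pi i)^{2m_j}$ in both systems.

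Let $\psi\ge0$ be continuous and vanish on $[1,\infty)$. Riemann summation in the variables $u_j=\pi i_j(\gamma_j^*)^{1/(2m_j)}$ yields
$$\sum_i\psi(b_i)=(1+o_L(1))\,N2^{-|t|}\int\psi(b(u))\,du,\tag{6.5}$$
where $o_L(1)\to0$ as $L\to\infty$, uniformly in $n$.

### The lower bound

We may reveal $C$ to the oracle. Given $C$, an observation consists of the set $\Gamma$ of uncensored coordinates and their values $x_\Gamma$. Its density is
$$p_f=I(x_\Gamma\le C_\Gamma)\int_{\{x_j>C_j,\ j\notin\Gamma\}}f(x)\,dx_{\Gamma^c},$$
which is linear in $f$. Set
$$\mathcal I_f(\phi):=\mathbb E\sum_\Gamma\int p_\phi^2/p_f\,dx_\Gamma,$$
where the expectation is over $C$. This is the Fisher information in the direction $\phi$. Moreover, $\theta^2\mathcal I_f(\phi)$ is the $\chi^2$ divergence of the law under $f+\theta\phi$ from the law under $f$.

**Lemma 2.** *Let $K$ be a box with sides $e_j$ and lower corner $K^-$, contained in $\prod_j[0,1-ae_j]$ for some $a\ge1$. Suppose that $\phi$ is supported on $K$, has unit norm, and integrates to zero in each variable. Then*
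$$\mathcal I_f(\phi)\le S(K^-)\Big[\frac1{\inf_Kf}+\frac{2^k}{a\inf_Rf}\Big].$$

**Proof.** The fully uncensored term is $\int\phi^2S/f\le S(K^-)/\inf_Kf$.

For any other $\Gamma$, the zero integrals force $p_\phi=0$ unless $C_j$ lies in the $j$th side of $K$ for every $j\notin\Gamma$. For $j\in\Gamma$ we need $C_j\ge x_j\ge K_j^-$. Thus only the event $C\ge K^-$ contributes. Where $p_\phi\ne0$,
$$p_\phi^2\le\prod_{j\notin\Gamma}e_j\int\phi^2dx_{\Gamma^c},\qquad p_f\ge\inf_Rf\prod_{j\notin\Gamma}(ae_j).$$
Integrating and summing over $\Gamma$ finishes the proof. ∎

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose that a scalar parameter has a compactly supported $C^1$ prior density with information $\mathcal I_0$, and that the information of the sample is at most $\mathcal I$. Then the Bayes squared error is at least $1/(\mathcal I+\mathcal I_0)$. We apply this to one coefficient at a time, conditionally on the others, and sum by Bessel's inequality.

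**Proof of Theorem 1.** (a) Choose a level $r$ with $h_j/4<2^{-r_j}\le h_j/2$. On each of its cells $K\subset R_r$, let $\phi_K$ be the first clamped function. Then $\mathcal E(\phi_K)\asymp1/\rho_n$ and $\phi_K^2\lesssim1/H_n$.

On the cell whose upper corner is $K^-$ we have $S\ge S(K^-)$. Consequently,
$$2^{-|r|}\sum_K\frac1{S(K^-)}\ge\int_{R_{r-1}}\frac1S\gtrsim d_n.\tag{6.6}$$
By (6.1), for every sufficiently small $c_0>0$ there are numbers $0<\tau_K^2\le1/(nS(K^-))$ with sum $c_0\rho_n$.

Let $g=\sum_K\tau_K\xi_K\phi_K$, where the $\xi_K$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $\mathcal E(g)\lesssim c_0$ and $g^2\lesssim c_0\rho_n/H_n\le c_0$. For small $c_0$ the prior is therefore supported on $\mathcal F(\varepsilon)$. Lemma 2 with $a=1$ and the van Trees inequality bound the Bayes risk below by a multiple of $\sum\tau_K^2=c_0\rho_n$.

(b) The allocation of energy among cells follows the localized form of Pinsker's argument used in Efromovich (2022). Fix a small $\delta>0$, and then large integers $L$ and $a$. Constants in this part may depend on these choices.

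Use the level-$t$ cells $K$ inside $\prod_j[0,1-a2^{-t_j}]$. If $d(0)<\infty$, retain only those in a fixed cube $[\delta_1,1-\delta_1]^k$, with $\delta_1$ sufficiently small. Put $v_K:=f_0(K^-)/(nS(K^-))$. Then
$$1-\delta-o(1)\le\frac{n2^{-|t|}}{d_n}\sum_Kv_K\le1+o(1).\tag{6.7}$$
The upper bound follows from $S\le S(K^-)$ on $K$ and uniform continuity of $f_0$. For the lower bound, shift the cells as in (6.6). The shifted cells cover $R(c\rho_n)$ for a constant $c$, and $d(c\rho_n)\sim d_n$. In the finite case they cover $[2\delta_1,1-2\delta_1]^k$ instead.

Since every $K$ lies in $R(\rho_n)$, we also have
$$\sum_Kv_K\asymp\rho_n,\qquad\max_Kv_K\lesssim\kappa(\rho_n)\rho_n=o(\rho_n).\tag{6.8}$$

Let $\phi_{K,i}$ be the clamped system on $K$, and set
$$g:=\sum_{K,i}\tau_{K,i}\xi_{K,i}\phi_{K,i},\qquad\tau_{K,i}^2:=(1-3\delta)v_K(b_i^{-1}-1)_+ .$$
The $\xi_{K,i}$ are independent with a compactly supported $C^1$ density, second moment at most one, and information at most $1+\delta$. A smoothly truncated and rescaled normal density has these properties.

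Each cell has a bounded number of nonzero terms, and the $b_i$ are bounded away from zero. Hence $\|g\|^2\lesssim\rho_n$ and $g^2\lesssim\max_Kv_K/H_n$. The last quantity is $o(1)$ when $\beta\ge1/2$. In the finite case $S(K^-)$ is bounded below, so it is $O(1/(nH_n))=O(\rho_n)$. In both cases $|g|\le\varepsilon f_0$, and in the finite case this also holds for $\varepsilon\asymp1/\ln n$.

By (6.1), (6.4), (6.5) and (6.7),
$$\mathbb E\,\mathcal E(g)\le(1-3\delta)\mu^{-1}\sum_Kv_K\sum_ib_i(1-b_i)_+\le1-\delta .$$
The contributions of the cells are independent and are $O(v_K/\rho_n)$. By (6.8) the variance of their sum tends to zero. Therefore $\mathbb P(\mathcal E(g)>1)\to0$.

Projecting an estimate of $g$ onto a ball of radius $O(\sqrt{\rho_n})$ that contains the support of the prior reduces the loss and bounds it by $O(\rho_n)$. Thus $\mathcal R_n(\varepsilon)$ is at least the Bayes risk minus $o(\rho_n)$.

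For large $a$, Lemma 2 gives $n\mathcal I_f(\phi_{K,i})\le(1+\delta)/v_K$ throughout the support of the prior. The Bayes risk is therefore at least
$$\frac{1-3\delta}{1+\delta}\sum_Kv_K\sum_i(1-b_i)_+\ge(1-O(\delta))(2\beta+1)\frac{JNd_n}n=(1-O(\delta))\rho_n .$$
Let $\delta\to0$. ∎

### The oracle's upper bound

Let $\Pi_r$ be the orthogonal projector onto the functions that belong to $\mathcal P$ on each level-$r$ cell. Put $u_j:=\partial_j^{m_j}u$, and let $\bar u_j$ be its average in $x_j$ over dyadic intervals of length $2^{-r_j}$.

On each such interval, subtract from $u$ the polynomial in $x_j$ whose $m_j$th derivative is $\bar u_j$ and whose lower derivatives agree with those of $u$ at the left endpoint. Taylor's formula, followed by telescoping over the coordinates, gives
$$\|u-\Pi_ru\|\le\sum_j2^{-r_jm_j}\|u_j-\bar u_j\|.\tag{6.9}$$
Here $\|u_j-\bar u_j\|\le\|u_j\|$, and $\|u_j-\bar u_j\|\to0$ for fixed $u$ as $r_j\to\infty$.

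Let $\mathcal Mu(x)$ be the supremum of the averages of $|u|$ over dyadic boxes containing $x$. Doob's inequality in each variable gives $\|\mathcal Mu\|\le2^k\|u\|$.

**Lemma 3.** *Let $M\ge\max_jm_j$ and $\mathcal E(f_0)<\infty$.*

*(i) $P_lP_{l'}=P_{l\wedge l'}$.*

*(ii) $|P_l(x,y)|\le A2^{|l|}$. For $x\in W_p$, the kernel is supported in $y$ on one level-$l$ cell inside $W_{p\wedge l}$. For fixed $y$, its support in $x\in W_p$ has volume at most $2^{|p\wedge l|-|p|-|l|}$.*

*(iii) $|P_lu|\le2^kA\,\mathcal Mu$, and $\|f-P_lf\|^2\lesssim A^2\sum_j4^{-l_jm_j}$ for $f\in\mathcal F(\varepsilon)$.*

*(iv) If $B=R$, or $B=R\setminus R_{t-1}$ with $t\le l$, then*
$$\sum_{p:\,W_p\subset B}\frac{2^{-|p|}}{S_{p\wedge l}}\lesssim D(B,l):=\int_{B\cap R_{l+1}}\frac{f_0}S .$$

**Proof.** It suffices to prove (i) and (ii) in one variable. Let $l\le l'$. Then $P_{l'}$ reproduces the range of $P_l$. It also preserves the moments of order at most $M$ on every level-$l$ cell but the last. This proves (i).

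The Legendre polynomial of degree $r$ is bounded by $1$ on $[-1,1]$ and by $6^r$ on $[-1,3]$, which gives the kernel bound. If $p\le l$, then $W_p$ is a union of cells other than the last. If $p>l$, it lies in the last cell, whose predecessor is $W_l$. This proves (ii).

The last two cells together form a dyadic interval, so the first part of (iii) follows. The second follows from $P_l\Pi_{l-1}=\Pi_{l-1}$ and (6.9).

For (iv), group the terms by $r=p\wedge l$. Within a group, $\sum2^{-|p|}\le2^{k-|r|}$. The disjoint boxes $W_{r+1}$ lie in $B\cap R_{l+1}$ and have volume $2^{-k-|r|}$, and $S\le S_r$ on $W_{r+1}$. ∎

**Lemma 4.** *Let $\mathcal E(f_0)<\infty$, and let $t$ and $\gamma^*$ be as in (6.3). Suppose that $\gamma_j\le\gamma_j^*$, $\gamma_j/\gamma_j^*\to1$ and $n'\sim n$. Let $w$ be a nonrandom weight with $0\le Sw\le1+o(1)$ on $R_{t-1}$ and $\|fSw-f\|_{R_{t-1}}^2=o(\rho_n)$. Then, uniformly over $\mathcal F(\varepsilon)$,*
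$$\mathbb E\|T_{t,m,\gamma}\hat\nu-f\|^2_{R_{t-1}}\le(1+\varepsilon+o_L(1)+o(1))\rho_n .$$

**Proof.** By (3.2) and (6.4), the squared bias due to $g=f-f_0$ is at most $\mu\mathcal E(g)\le\mu$. The operator $\mathrm{Id}-T$ is a contraction that annihilates $\mathcal P$. The bias due to $f_0$ is thus at most $\|f_0-\Pi_tf_0\|$, which is $o(\sqrt{\rho_n})$ by (6.9). Since $T$ has norm at most two, the weight adds a further $o(\sqrt{\rho_n})$.

The operator $T-T_0$ has bounded rank and norm, while $N2^{-|t|}\asymp L^k$. By (6.2) and (6.5), the squared Hilbert–Schmidt norm of $T$ is at most $(1+o_L(1)+o(1))2\beta JN2^{-|t|}$.

Shifting each cell one step upward in every coordinate gives
$$2^{-|t|}\sum_{K\subset R_{t-1}}\sup_K\frac{f_0}S\le(1+o(1))\int_{R_t}\frac{f_0}S\le(1+o(1))d_n .$$
By (3.1) and (6.1), the integrated variance is at most $(1+\varepsilon)(1+o_L(1)+o(1))2\beta\mu$. Adding the squared bias proves the lemma. ∎

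Define the level $l(\rho)$ by $2h_j(\rho)\le2^{-l_j}<4h_j(\rho)$. For $l=l(\rho)$,
$$\sum_j4^{-l_jm_j}\lesssim\rho,\quad 2^{|l|}\le\frac1{H(\rho)},\quad S_l\ge S(\mathbf 1-h(\rho)),\quad D(R,l)\le d(\rho).\tag{6.10}$$
If $\rho\le\rho_n$, then also $t\le l$ and, for a constant $c_L$,
$$D(R\setminus R_{t-1},l)\le d(\rho)-d(c_L\rho_n).\tag{6.11}$$

**Proof of Theorem 2.** Take $M=\max_jm_j$ and $w=1/S$. By (3.1) and Lemma 3,
$$\mathbb E\|P_l\hat\nu-f\|_B^2\lesssim\sum_j4^{-l_jm_j}+2^{|l|}D(B,l)/n .$$
For $B=R$ and $l=l(\rho_n)$, this is $O(\rho_n)$ by (6.1) and (6.10).

If $d$ is slowly varying, take $B=R\setminus R_{t-1}$ and $l=l(\delta\rho_n)$ with $0<\delta<1$. By (6.11) the bound becomes $O(\delta\rho_n)+o(\rho_n)$, where the first constant is independent of $L$ and $\delta$. On $R_{t-1}$ apply Lemma 4 with $\gamma=\gamma^*$. Finally, let $L\to\infty$ and $\delta\to0$ sufficiently slowly with $n$. ∎

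### Adaptation

**Proof of Lemma 1.** There are at most $(2n)^k$ grid points. We have $G(z)=S(z)e^{-\Lambda(z)}$, where
$$\Lambda(z):=-\ln\mathbb P(X\ge z)\le-\ln\mathbb P_{f_0}(X>\mathbf 1).$$
In particular, $G\asymp S$. Since $X^z$ is continuous, $\Lambda(z)$ is the cumulative hazard being estimated.

If $n_1G(z)<q^3/2$, Bernstein's inequality gives $\mathbb P(Y(z)\ge q^3)\le e^{-cq^3}$. Otherwise put $y:=n_1G(z)/2$. The same inequality gives $|Y(z)/(2y)-1|\lesssim\sqrt{q/y}$ outside an event of probability $O(n^{-k-2})$.

Stop the Nelson–Aalen error martingale when the risk set falls below $y$. The stopped martingale has jumps at most $1/y$ and predictable variation at most $\Lambda(z)/y$. On $\{Y(z)\ge y\}$ its final value is $\hat\Lambda(z)-\Lambda(z)$.

A martingale with jumps at most $\bar b$ and predictable variation at most $v$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2\bar bx)\}$ (van de Geer, 1995, Lemma 2.1). Hence $|\hat\Lambda(z)-\Lambda(z)|\lesssim\sqrt{q/y}$ outside an event of probability $O(n^{-k-2})$.

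It remains to use the identity $S\hat w=e^{\Lambda-\hat\Lambda}\,n_1G/Y$ and a union bound. ∎

From now on we condition on a first subsample satisfying Lemma 1. All losses are at most $M^2$, so events of probability $O(n^{-2})$ are negligible.

Let $\Omega:=\{x:Y([x])\ge q^3\}$. It contains $R_l$ for every admissible $l$. Put $f^\dagger:=fS\hat w$. Let $f^\circ(x):=f(x)S(x)/S([x])$ on $\Omega$, and $f^\circ:=f$ elsewhere. On $\Omega$, Lemma 1 gives
$$S\hat w\le1+O(1/q),\qquad \hat w(x)\le\frac{n_1}{Y([x])},\qquad|f^\dagger-f^\circ|(x)\lesssim\sqrt{q/Y([x])}.\tag{6.12}$$
Moreover,
$$\|f-f^\circ\|^2\lesssim q/n.\tag{6.13}$$

To see this, let $\psi:=\min(-\ln S,\,1+\ln n)$. On $\Omega$ we have $S([x])\ge1/n$, and therefore $0\le1-S(x)/S([x])\le\psi(x)-\psi([x])$. The grid cells form at most $k2^{q(k-1)}$ diagonal chains, along which the increments of the monotone function $\psi$ telescope. So $\int(\psi(x)-\psi([x]))dx\le k2^{-q}(1+\ln n)$, which proves (6.13).

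**Lemma 5.** *Suppose that $M\ge\max(m_1,\dots,m_k,2\max_Rf_0)$. With conditional probability $1-O(n^{-2})$, for every admissible $l$ and every $B$ as in Lemma 3(iv),*
$$\|\tilde f-f\|_B^2\lesssim A^4\Big[\sum_j4^{-l_jm_j}+\frac{2^{|l|}D(B,l)}n+\frac{s^kq}{nS_l}\Big].$$

**Proof.** We first show that, with the stated probability,
$$\|P_l\hat\nu-P_lf^\circ\|_{W_p}\le\sigma_p(l)\tag{6.14}$$
for all admissible $l$ and all $p$ with $\max_jp_j\le q$.

Put $r:=p\wedge l$, $\omega:=n_1/Y_r$ and $\vartheta:=2^{|r|-|p|}$. On $W_r$ we have $\hat w\le\omega$ and $fS\hat w^2\le2M\omega$.

The variable $Z:=\|P_l\hat\nu-P_lf^\dagger\|_{W_p}$ is the norm of a sum of i.i.d. centered elements of $L_2(W_p)$. Let $\bar b$ bound the norm of a summand, and let $v$ bound the variance of the sum in any unit direction. Bousquet's (2002) inequality implies
$$\mathbb P\big(Z>2\mathbb EZ+\sqrt{2vx}+4\bar bx/3\big)\le e^{-x}.$$
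By Lemma 3(ii), with the Schur test for $v$, we may use
$$(\mathbb EZ)^2\le\frac{2M\omega A^22^{|l|-|p|}}{n_0},\qquad v=\frac{2M\omega A^2\vartheta}{n_0},\qquad\bar b^2=\frac{4\omega^2A^2\vartheta2^{|l|}}{n_0^2}.$$
Admissibility gives $\omega q2^{|l|}\le n_0$. Taking $x=4q$ yields $Z^2\le0.4\,\sigma_p^2(l)$ with probability at least $1-n^{-4}$. There are at most $q^{2k}$ pairs $(p,l)$.

By (6.12) and $2^{|l|}\ge q^2$,
$$\|P_l(f^\dagger-f^\circ)\|_{W_p}^2\lesssim A^22^{-|p|}q/Y_r\lesssim(s/q)\,\sigma_p^2(l).$$
This proves (6.14).

Now let $e:=f^\circ-P_lf^\circ$. The function $\sigma_p$ is nondecreasing in the level. So (6.14) and Lemma 3(i), (iii) give
$$\hat b_p(l)\le\max_{l'}\|P_{l'}e\|_{W_p}\le2^kA\|\mathcal Me\|_{W_p}.$$
This use of the maximal function follows Goldenshluger and Lepski (2014). Passing through the level $l\wedge\hat l_p$, we obtain
$$\|P_{\hat l_p}\hat\nu-P_l\hat\nu\|_{W_p}\le\hat b_p(l)+2\sigma_p(\hat l_p)+\hat b_p(\hat l_p)+2\sigma_p(l)\le2\hat b_p(l)+4\sigma_p(l).$$
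Square and sum over $p$. Truncation reduces the error, and the omitted boxes have total volume at most $k/n$. Together with (6.13), this gives
$$\|\tilde f-f\|_B^2\lesssim A^2\|e\|^2+\sum_{W_p\subset B}\sigma_p^2(l)+q/n .$$
Lemma 3(iii) and (6.13) give $\|e\|^2\lesssim A^2(\sum_j4^{-l_jm_j}+q/n)$.

In the sum of thresholds, $n_1/Y_r\asymp1/S_r$. The terms with $q2^{|r|}\le2^{|l|}$ contribute $O(MA^22^{|l|}D(B,l)/n)$ by Lemma 3(iv). There are $O(s^k)$ other values of $r\le l$, and each contributes $O(MA^2q/(nS_l))$. Since $M\le A$, the lemma follows. ∎

**Proof of Theorem 3.** *Selection.* Condition also on the second subsample. For two candidates $u,u'$, let $Y_*$ be the smaller of their counts $Y_t$, where the pilot has count $\infty$. The difference $u-u'$ is bounded by $M$ and is supported where $Y([x])\ge Y_*$.

There are $e^{O(q)}$ pairs of candidates. Bernstein's inequality, (6.12) and (6.13) show that, with probability $1-O(n^{-2})$, all pairs satisfy
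$$\Big|\int(u-u')(d\hat\nu'-f\,dx)\Big|\lesssim\|u-u'\|\sqrt{Mq/Y_*}+Mq/Y_* .$$
Since $M=o(s)$, twice the left side is at most $\|u-u'\|^2/s+\operatorname{pen}(u)+\operatorname{pen}(u')$. Comparing the values of (4.1) at $\hat f$ and at any candidate $u$ gives
$$(1-2/s)\|\hat f-f\|^2\le(1+2/s)\|u-f\|^2+2\operatorname{pen}(u).\tag{6.15}$$

*Part (a).* In both cases (4.2) and (4.3) hold with a common $\eta$, and $|\ln\rho_n|\asymp q$. Put $\rho':=\rho_nq^{-\beta\eta/2}$ and $l:=l(\rho')$. Then $H(\rho')=H_nq^{-\eta/4}$.

Fix a large $L$ and take $t$ from (6.3). Applying (4.2) $O(s)$ times, and then (4.3) and (6.1), we get
$$d(\rho')-d(c_L\rho_n)\lesssim sq^{-\eta}d_n,\qquad \frac1{nS_l}\lesssim q^{-1-3\eta/4}\rho_n .\tag{6.16}$$

If $\beta\ge1/2$, it follows that
$$\frac{q2^{|l|}}{n_1S_l}\lesssim sq^{-\eta/2}\frac{\rho_n}{H_n}\to0 .$$
If $S(\mathbf 1)>0$, the same ratio is $O(sq^{1+\eta/4}\rho_n)$, which also tends to zero. The numbers $2^{t_j}\le2^{l_j}$ grow polynomially in $n$. By Lemma 1, both $l$ and $t$ are admissible.

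Consider the candidate indexed by $t$, $m$ and $\gamma_j=\lfloor n\gamma_j^*\rfloor/n$. By (6.16), its penalty is $O(s^3q/(nS_l))=o(\rho_n)$.

By (6.12) and (6.13), $\|f^\dagger-f\|_{R_{t-1}}^2\lesssim q/Y_t=o(\rho_n)$. Lemma 4 therefore bounds the risk of this candidate on $R_{t-1}$ by $(1+\varepsilon+o_L(1)+o(1))\rho_n$.

On the complement, Lemma 5, (6.10), (6.11) and (6.16) bound its loss by a multiple of
$$A^4\rho_n\big(q^{-\beta\eta/2}+sq^{-3\eta/4}+s^kq^{-3\eta/4}\big).$$
This is $o(\rho_n)$, because $A$ is bounded by a power of $s$ and $s\asymp\ln q$. Apply (6.15) and let $L\to\infty$.

*Part (b).* Take $l=l(\rho_n)$. Now $|\ln\rho_n|\gtrsim q$, so (4.3) gives $1/(nS_l)\lesssim q^{-1-\eta}\rho_n$. As in (a), $l$ is admissible. Since $A$ is fixed, Lemma 5 with $B=R$ gives $\|\tilde f-f\|^2\lesssim\rho_n$. Apply (6.15) with $u=\tilde f$. ∎

**Proof of Proposition 1.** We use the two-point argument of Lepski (1990) and Brown and Low (1996). Fix $a>1$ and put $\rho:=a\rho_n$. Choose $r$ with $h_j(\rho)/4<2^{-r_j}\le h_j(\rho)/2$, and let $\phi$ be the first clamped function on the cell $W_r$.

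As in the proof of Theorem 1(a), $f_1:=f_0+\sqrt{c_0\rho}\,\phi$ belongs to $\mathcal F(\varepsilon)$ for a small $c_0$ that does not depend on $a$. By Lemma 2, (6.1) and slow variation, the divergence for one observation satisfies
$$n\chi^2\lesssim n\rho S(\mathbf 1-h(\rho))\lesssim a^{1+1/(2\beta)}/\kappa(\rho)=o(\ln n).$$
The likelihood ratio of the sample thus has second moment $n^{o(1)}$ under $f_0$.

For the given estimator $\check f$, the Cauchy–Schwarz inequality yields $\mathbb E_{f_1}\|\check f-f_0\|=o(\sqrt{\rho_n})$. Hence $\mathbb E_{f_1}\|\check f-f_1\|^2\ge(c_0a-o(1))\rho_n$. Since $a$ is arbitrary, the first claim follows.

Replacing $m$ by $m+\mathbf 1$ increases $\beta$ and decreases $d(\rho)$. The corresponding benchmark is therefore smaller than $\rho_n$ by a power of $n$. Since $f_0$ belongs to both classes, the second claim follows from the first and Theorem 2. ∎

## References

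Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.* **18** 1–41.

Bladt, M. (2026). Statistics of multivariate extremes under random censoring. arXiv:2609.37904.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

Efromovich, S. (2022). Nonparametric bivariate density estimation for censored lifetimes. *Ann. Statist.* **50** 2767–2792.

Efromovich, S. and Pinsker, M. (1982). Estimation of a square integrable probability density of a random variable. *Probl. Inf. Transm.* **18**.

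Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14** 1–27.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159** 479–543.

Kooperberg, C. (1998). Bivariate density estimation with an application to survival analysis. *J. Comput. Graph. Statist.* **7** 322–341.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* **13** 984–997.

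Pinsker, M. (1980). Optimal filtering of square integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16**.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23** 1779–1801.

Wells, M. and Yeo, K. (1996). Density estimation with bivariate censored data. *J. Amer. Statist. Assoc.* **91** 1566–1574.
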